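# A SHORT PROOF OF PRINCIPAL-SHELL ATTRACTION FOR SAM BELOW THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a quadratic loss, normalized sharpness-aware minimization (SAM) has a two-cycle along the direction of largest curvature. A recent analysis of optimizer switching proves that, when $1<\eta\lambda_1<2$, this cycle attracts an explicit invariant basin and transverse components contract geometrically. That proof uses six lemmas, a piecewise optimization, a coupled induction and a convolution estimate.

We prove the same theorem, with the same constants, from one identity and the triangle inequality. Measured from their values on the shell of the cycle, the multipliers of the SAM map show that the enclosed ellipsoid is invariant and that the iteration inside it is a power method. Convergence follows because the principal amplitude is increasing and bounded. A few more lines show that every state with a nonzero principal component converges to the cycle.

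## 1 INTRODUCTION

SAM takes its gradient at a point displaced by a fixed distance $\rho$ (Foret et al., 2021). On a quadratic it therefore oscillates instead of settling at the minimum (Bartlett et al., 2023). Anonymous (2026) studies how this oscillation begins when gradient descent (GD) is replaced by SAM near the edge of stability.

That paper has three theorems. The first two describe a single step. The third, *frozen principal-shell attraction*, describes the whole orbit and has the only long structural proof, so we take it as the main theorem. Its proof tracks angle and radius together, since each is used to control the other. We ask: *can the two be treated separately?*

They can. The region in which the angle contracts is itself invariant, and the estimate that gives the contraction also gives the invariance.

**Contributions.** First, we give a short, self-contained proof of the attraction theorem at full strength (Theorem 1, proved in Appendix A). Second, we show that convergence needs neither its basin condition nor its rate-separation condition (Theorem 2). For completeness, we also prove the two one-step theorems (Section 6), with no claim of a new idea there.

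## 2 RELATED WORK

**Quadratic dynamics of SAM.** Bartlett et al. (2023) identify the two-cycle and prove convergence from random initial points when $\eta\lambda_1<1/2$. They write the map in eigencoordinates, find the gradient norm below which the principal component grows, and use an invariant gradient ball of a different radius from ours. Wen et al. (2023) prove convergence from almost every initial point when $\eta\lambda_1<1$. Neither range meets the one considered here. Oikonomou & Loizou (2026) describe the one-dimensional map for all $0<\eta\lambda_1<2$.

Our convergence step uses a bounded, monotone principal component. This idea is due to Arora et al. (2022), who apply it along a subsequence of normalized GD iterates and compare the dynamics to power iteration. Wen et al. (2023) adapt it to SAM. In our regime the monotonicity holds at every step.

**The proof being simplified.** The statement of Theorem 1 and its constants are from Anonymous (2026), whose proof is the only one we know. Our invariant ellipsoid is that paper's "sub-shell region". There, orbits are kept in it through a smaller basin and a rate-separation hypothesis. The first and last steps of our proof condense calculations from that paper. The changes are in the two middle steps, as Section 4 explains. None of its lemmas is assumed.

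## 3 SETUP

Let $H$ be symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_k>0$ and orthonormal eigenvectors $v_i$. Fix $\rho>0$ and $\eta\lambda_1=2-\delta$ with $0<\delta<1$. Normalized SAM on $\frac12y^\top Hy$ is the iteration

$$y_{t+1}=(I-\eta H)y_t-\eta\rho\frac{H^2y_t}{\|Hy_t\|}.\tag{1}$$

**Constants.** Put

$$c=\frac{\eta\rho\lambda_1}{\delta},\qquad q_i=\frac{\lambda_i}{\lambda_1},\qquad \kappa=\frac{q_2^2}{2},\qquad p_i=1-(2-\delta)q_i-\delta q_i^2,$$

$$q_{\rm fr}=\max_{i\ge2}\max\{q_i^2,\,|p_i|\}.$$

We have $p_1=-1$. For $i\ge2$, the bounds $0<q_i<1$ give $0<(2-\delta)q_i+\delta q_i^2<2$. Hence $q_{\rm fr}<1$.

**Coordinates.** Let $z_t$ be the projection of $y_t$ onto $v_1^\perp$, let $\sigma_0$ be the sign of $\langle y_0,v_1\rangle$, and define

$$\alpha_t=|\langle y_t,v_1\rangle|,\qquad r_t=\frac{\|z_t\|}{\alpha_t},\qquad g_t=1-\frac{\alpha_t}{c},\qquad s_t=\frac{\|Hy_t\|}{\lambda_1}.$$

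Since $s_t^2=\sum_iq_i^2\langle y_t,v_i\rangle^2$,

$$\alpha_t\le s_t\le\alpha_t\sqrt{1+2\kappa r_t^2}.\tag{2}$$

## 4 ONE IDENTITY CONTROLS ANGLE AND RADIUS

**Theorem 1** (Principal-shell attraction; Anonymous, 2026, Theorem 3)**.** *Suppose that $\langle y_0,v_1\rangle\ne0$ and*

$$g_0\ge\kappa r_0^2,\qquad q_{\rm fr}^2\le1-\delta.$$

*Then the orbit is defined for all $t\ge0$, its principal coordinate has sign $(-1)^t\sigma_0$, and*

$$r_t\le q_{\rm fr}^tr_0,\qquad g_t\ge\kappa r_t^2\ge0.$$

*In particular, the basin condition is forward invariant. Moreover, $(-1)^t\sigma_0y_t\to cv_1$.*

The proof writes the $i$th multiplier of (1) as $p_i-e_tq_i^2$, where the scalar $e_t$ vanishes on the shell $s_t=c$ and is positive inside it. There the principal multiplier has modulus $1+e_t$, and every other multiplier has modulus at most $q_{\rm fr}(1+e_t)$. So the angle contracts. The same bound gives $s_{t+1}\le(1-\delta)s_t+\delta c$, so the orbit stays inside.

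| Task | Anonymous (2026), Appendix D | This proof |
|---|---|---|
| Contract the angle | Maximize a piecewise rational function by differentiation | Triangle inequality |
| Stay inside the shell | Joint induction on $g_t$ and $r_t$, using rate separation | The same inequality |
| Identify the limit | Bound a forced recurrence by a geometric convolution, in two cases | A bounded increasing sequence converges |

## 5 ATTRACTION NEEDS NO BASIN CONDITION

Rate separation is used only in the last line of the proof, to preserve the inequality $g_t\ge\kappa r_t^2$. The other conclusions hold more widely.

**Theorem 2** (Global attraction)**.** *Suppose only that $\langle y_0,v_1\rangle\ne0$. Then the orbit is defined for all $t\ge0$, and $(-1)^t\sigma_0y_t\to cv_1$. If also $\|Hy_0\|\le\lambda_1c$, then for all $t\ge0$,*

$$\|Hy_t\|\le\lambda_1c,\qquad r_t\le q_{\rm fr}^tr_0,\qquad \|(-1)^t\sigma_0y_t-cv_1\|\le c\,(g_t+r_t),$$

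$$0\le g_t\le(1-\delta)^tg_0+\delta\kappa r_0^2\sum_{j=0}^{t-1}(1-\delta)^{t-1-j}q_{\rm fr}^{2j}.\tag{3}$$

A principal coordinate that starts at zero stays zero, so Theorem 2 gives the exact basin of attraction of the cycle. The error bounds are those in the appendix of Anonymous (2026), now valid on the whole ellipsoid.

This applies directly to late switching. Since $s_0\le\|y_0\|$ and $c>\rho$, every state with $\|y_0\|\le\rho$ lies in the ellipsoid. If its principal component is nonzero, the angle contracts from the first SAM step onward.

## 6 THE SWITCHING STEP

For a loss $L$, GD sends $w$ to $w-\eta\nabla L(w)$, and SAM sends it to $w-\eta\nabla L\big(w+\rho\nabla L(w)/\|\nabla L(w)\|\big)$. The following are Theorems 1 and 2 of Anonymous (2026). Appendix C proves them by condensing the original calculations.

**Proposition 3** (Switching window)**.** *Let $L(w)=\frac12(w-w^\star)^\top H(w-w^\star)$ with $H\succeq0$ and top eigenpair $(\lambda_1,v_1)$, $\lambda_1>0$. Let $\eta,\rho>0$ and $w-w^\star=xv_1$ with $x>0$. GD strictly lowers $L$ and SAM strictly raises it if and only if $2x/(x+\rho)<\eta\lambda_1<2$.*

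**Proposition 4** (Finite displacement)**.** *Near $(x_0,0)$, let $L(x,y)=\frac12y^\top H(x)y+R(x,y)$. Assume that $H(x)$ is symmetric with bounded first derivatives, that $0\prec mI\preceq H(x)\preceq\bar\lambda I$, and that $\nabla_xR=O(\|y\|^3)$ and $\nabla_yR=O(\|y\|^2)$ uniformly. Fix $\eta>0$ and put $H_0=H(x_0)$. For small $\rho$ and small $y_0\ne0$, one SAM step from $(x_0,y_0)$ gives*

$$y_1=-\eta\rho\frac{H_0^2y_0}{\|H_0y_0\|}+(I-\eta H_0)y_0+O\big(\eta(\rho+\|y_0\|)^2\big).\tag{4}$$

*As $\|y_0\|/\rho\to0$, the terms after the first total $O(\eta\rho^2)+o(\eta\rho)$. If $\rho$ and $\|y_0\|/\rho$ are small enough, then $\frac m2\eta\rho\le\|y_1\|\le(\bar\lambda+\frac m2)\eta\rho$.*

## 7 DISCUSSION AND LIMITATIONS

The argument depends on the large step size. Invariance holds because $(1-\delta)s_t+\delta c$ is a convex combination. When $\eta\lambda_1<1$ we have $\delta>1$, and a small multiple of $v_1$ is sent to a point of norm close to $\delta c>c$. The proof therefore does not replace the small-step analyses cited above.

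Rate separation cannot simply be deleted from Theorem 1, because the inequality $g_t\ge\kappa r_t^2$ can then fail (Appendix B.2). Theorems 1 and 2 also concern a fixed quadratic, and say nothing about moving curvature or stochastic gradients.

## 8 CONCLUSION

For $1<\eta\lambda_1<2$, the ellipsoid through the SAM two-cycle is invariant, and inside it SAM is a power iteration with increasing principal amplitude. This gives a short proof of principal-shell attraction and determines the full basin of the cycle.

## A PRINCIPAL-SHELL ATTRACTION: THE PROOF

*Proof of Theorem 1.* Put $e_t=\delta(c/s_t-1)$. Since $\eta\rho\lambda_i^2/\|Hy_t\|=\delta cq_i^2/s_t=(\delta+e_t)q_i^2$, the map (1) reads

$$\langle y_{t+1},v_i\rangle=(p_i-e_tq_i^2)\,\langle y_t,v_i\rangle.\tag{5}$$

**Step 1: the orbit starts in the ellipsoid.** By (2) and $\kappa r_0^2\le g_0$,

$$s_0\le\alpha_0\sqrt{1+2g_0}\le\alpha_0(1+g_0)=c(1-g_0^2)\le c.$$

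**Step 2: it stays there and aligns.** Suppose $\alpha_t>0$ and $s_t\le c$, so that $e_t\ge0$. The multiplier in (5) is $-(1+e_t)$ for $i=1$. For $i\ge2$, its modulus is at most $|p_i|+e_tq_i^2\le q_{\rm fr}(1+e_t)$. Thus the principal coordinate changes sign, and

$$\alpha_{t+1}=(1+e_t)\alpha_t,\qquad r_{t+1}\le q_{\rm fr}r_t,\qquad s_{t+1}\le(1+e_t)s_t=(1-\delta)s_t+\delta c\le c.$$

By induction these hold for all $t$. In particular, $r_t\le q_{\rm fr}^tr_0\to0$.

**Step 3: it converges.** The positive sequence $\alpha_t$ is nondecreasing and satisfies $\alpha_t\le s_t\le c$, so it has a positive limit. Hence $1+e_t=\alpha_{t+1}/\alpha_t\to1$, which means $s_t\to c$. Since $r_t\to0$, (2) gives $\alpha_t\to c$. Also $\|z_t\|=\alpha_tr_t\to0$. Therefore $(-1)^t\sigma_0y_t\to cv_1$.

**Step 4: the basin inequality persists.** Since $\alpha_t\le s_t$,

$$\alpha_{t+1}=(1-\delta)\alpha_t+\delta c\,\frac{\alpha_t}{s_t}\le(1-\delta)\alpha_t+\delta c.\tag{6}$$

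This says $g_{t+1}\ge(1-\delta)g_t$, so

$$g_t\ge(1-\delta)^tg_0\ge q_{\rm fr}^{2t}\kappa r_0^2\ge\kappa r_t^2.\qquad\square$$

## B GLOBAL ATTRACTION AND RATE SEPARATION

### B.1 Removing the Hypotheses

*Proof of Theorem 2.* At every nonzero state, $1+e_t>1-\delta>0$. By (5), the principal coordinate alternates in sign and never vanishes, so the orbit is defined for all $t$.

If $s_T\le c$ for some $T$, Steps 2 and 3 apply from time $T$ and give convergence. They use neither inequality assumed in Theorem 1.

Otherwise $-\delta<e_t<0$ for all $t$. For $i\ge2$, the multiplier in (5) then lies between $p_i$ and $p_i+\delta q_i^2=1-\eta\lambda_i$. These are fixed numbers in $(-1,1)$, so $z_t\to0$, and hence $s_t-\alpha_t\to0$. The sequence $\alpha_t$ is decreasing and $s_t>c$, so its limit is at least $c$. As in Step 3, $\alpha_{t+1}/\alpha_t\to1$ forces $s_t\to c$, and so $\alpha_t\to c$.

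Now suppose $s_0\le c$. Step 2 gives $s_t\le c$ and $r_t\le q_{\rm fr}^tr_0$. Thus $\alpha_t\le c$, so $g_t\ge0$, and

$$\|(-1)^t\sigma_0y_t-cv_1\|\le(c-\alpha_t)+\alpha_tr_t\le c(g_t+r_t).$$

The equality in (6), together with (2) and $(1+2x)^{-1/2}\ge1-x$ for $x\ge0$, gives

$$g_{t+1}=(1-\delta)g_t+\delta\Big(1-\frac{\alpha_t}{s_t}\Big)\le(1-\delta)g_t+\delta\kappa r_t^2.\tag{7}$$

Iterating (7) proves (3). $\square$

### B.2 The Smaller Basin Need Not Be Invariant

Take $\delta=\frac12$ and $(q_1,q_2,q_3)=(1,\frac12,\frac1{10})$. Then $\kappa=\frac18$ and $q_{\rm fr}=p_3=0.845$, so rate separation fails. For small $r>0$, let

$$y_0=c(1-\kappa r^2)(v_1+rv_3).$$

This state has $g_0=\kappa r_0^2$ and $e_0=O(r^2)$. By (5) and the equality in (7),

$$g_1=\Big(\frac1{16}+\frac1{400}\Big)r^2+O(r^4)=0.52\,\kappa r^2+O(r^4),\qquad \kappa r_1^2=0.845^2\,\kappa r^2+O(r^4).$$

Since $0.845^2>0.52$, we have $g_1<\kappa r_1^2$ for small $r$.

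## C THE SWITCHING STEP: PROOFS

*Proof of Proposition 3.* GD sends $x$ to $x-\eta\lambda_1x$, and SAM sends it to $x-\eta\lambda_1(x+\rho)$. Both are less than $x$, and the loss is proportional to the square of this coordinate. So GD lowers the loss exactly when $\eta\lambda_1x<2x$, and SAM raises it exactly when $\eta\lambda_1(x+\rho)>2x$. $\square$

*Proof of Proposition 4.* Put $n=\|y_0\|$ and $u=H_0y_0/\|H_0y_0\|$. The hypotheses give $\nabla L(x_0,y_0)=(0,H_0y_0)+O(n^2)$ and $\|H_0y_0\|\ge mn$. The normalized gradient is therefore $(0,u)+O(n)$, and SAM evaluates its gradient at

$$\tilde x=x_0+O(\rho n),\qquad \tilde y=y_0+\rho u+O(\rho n).$$

Since $H$ is Lipschitz and $\|\tilde y\|\le n+\rho$,

$$\nabla_yL(\tilde x,\tilde y)=H(\tilde x)\tilde y+O(\|\tilde y\|^2)=H_0(y_0+\rho u)+O\big((\rho+n)^2\big).$$

Substituting into $y_1=y_0-\eta\nabla_yL(\tilde x,\tilde y)$ proves (4).

For fixed $\eta$, the terms after the first are $O(n)+O(\eta(\rho+n)^2)$. This is $O(\eta\rho^2)+o(\eta\rho)$ as $n/\rho\to0$, and has norm at most $\frac m2\eta\rho$ when $\rho$ and $n/\rho$ are small enough. The first term is $-\eta\rho H_0u$ with $\|u\|=1$, so its norm lies between $m\eta\rho$ and $\bar\lambda\eta\rho$. The stated bounds follow. $\square$
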